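# The Minimax Error of Robust Active Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

A distilled model has two sources of error: its teacher is sometimes wrong, and its own model class cannot represent the ground truth exactly. In this paper, we determine how the two combine in the worst case. Error is measured in total variation, which includes classification error. Suppose it is known that the teacher has error at most $\eta$, and that some member of a class of $N$ student models has error at most $\nu$. We give an active algorithm that outputs an ensemble with error at most $\Phi(\eta,\nu)+\varepsilon$, where

$$\Phi(\eta,\nu)=\frac{\eta+\nu+\sqrt{\eta^2+6\eta\nu+\nu^2}}{2}.$$

It enumerates the class and makes $O\big(((\eta+\nu)^2/\varepsilon^2+1/\varepsilon)\log N\big)$ queries, each of which reveals one teacher probability. Conversely, if $\Phi\le 1/2$, no query budget independent of the pool size can guarantee error below $(1-N^{-1/2})\Phi$ for all classes of size $N$. The query bound is optimal up to constants when $\eta$ and $\nu$ are comparable or one is zero, $\eta+\nu\le1/4$, and $N^{-1/4}\le\varepsilon\le(\eta+\nu)^2$. In that range, passive sampling needs a factor $\Omega(1/(\eta+\nu))$ more queries.

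## 1 Introduction

Knowledge distillation trains a small student on the soft labels of a large teacher (Hinton et al., 2015). It is most useful when true labels are scarce and unlabeled inputs are plentiful. In this setting each call to the teacher has a cost, and the student cannot tell which answers are wrong.

Baykal et al. (2023) asked whether distillation can be both query-efficient and robust to adversarial teacher errors. They formulated a game in which each queried point earns a gain or a loss, and solved it in closed form. Their guarantee concerns this surrogate gain. They left open how it relates to the accuracy of the student, and which notion of gain should be used. Behind both questions lies a more basic one: *how accurate a student can be guaranteed at all, and with how many queries?*

Learning theory answers parts of this question when one source of error is absent. With a perfect teacher ($\eta=0$), the problem is agnostic active learning. For binary classes of VC dimension $d$, Hanneke (2025) reaches error $\nu+\varepsilon$ with leading query cost $d\nu^2/\varepsilon^2$. This matches the lower bounds of Kääriäinen (2006) and Beygelzimer et al. (2009). Price and Zhou (2023) give instance-wise query guarantees for error $O(\nu)$. With a perfect student class ($\nu=0$), Blanc (2026) showed that a randomized binary classifier can reach error $\eta+\varepsilon$, in place of the classical $2\eta$, from $\tilde O(d/\varepsilon^4)$ passive samples. Klivans et al. (2026) reach that error by an efficient reduction to risk minimization, even when inputs are also corrupted.

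Distillation has both sources of error, since the teacher is imperfect and the student is small by design. The triangle inequality turns the two lines of work into the bounds $2\eta+\nu$ and $\eta+2\nu$. We show that neither is optimal when both errors are positive, and identify the optimum. This paper contributes:

1. An explicit rule that turns a committee of student models into one soft label, with an error inequality valid for any number of labels (Theorem 1).
2. An active algorithm that attains error $\Phi(\eta,\nu)+\varepsilon$ for every finite class, given $\eta$ and $\nu$ (Theorem 2). In expectation, a committee of $O(1/\varepsilon^2)$ models suffices (Corollary 3).
3. A matching lower bound on the error for large classes when $\Phi\le1/2$. It allows a small labeled set, and also applies to compact students with unlimited teacher access (Theorem 4).
4. The optimal query complexity in the parameter range stated in the abstract, with a separation between active and passive distillation (Corollary 5).

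## 2 Problem Statement

We are given a finite pool $\mathcal X$ of $n$ inputs with a known distribution $\mathcal D$, and a label set $[k]$. A *predictor* $f$ assigns to each input a soft label $f(x)$, that is, a probability vector on $[k]$. Let

$$\operatorname{dist}(f,f')=\mathbb E_{x\sim\mathcal D}\,\mathrm{TV}\big(f(x),f'(x)\big).$$

The ground truth $y$ and the teacher $t$ are arbitrary unknown predictors, fixed before the algorithm runs. The error of $f$ is $\operatorname{err}(f)=\operatorname{dist}(f,y)$. If $y$ is one-hot, this is the probability that a label drawn from $f(x)$ is wrong.

The student class $\mathcal H$ is a known set of $N\ge2$ predictors. Our only assumption is that, for known $\eta,\nu\ge0$ and some unknown $h^*\in\mathcal H$,

$$\operatorname{err}(t)\le\eta,\qquad \operatorname{err}(h^*)\le\nu. \tag{1}$$

We write $\sigma=\eta+\nu$. The quantity $\Phi=\Phi(\eta,\nu)$ is the larger root of

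$$\Phi^2=\sigma\Phi+\eta\nu, \tag{2}$$

and satisfies $\sigma\le\Phi\le\frac{1+\sqrt2}{2}\sigma$.

### 2.1 Active Distillation

An algorithm queries the teacher adaptively at inputs of its choice, in either of two ways.

- A *scoring* query names $x$ and $j$, and returns $t_j(x)$.
- A *generation* query names $x$, and returns a label $j\sim t(x)$ together with $t_j(x)$.

One request for the full soft label $t(x)$ simulates either query. The algorithm may also receive $L$ independent labeled examples, with $x\sim\mathcal D$ and a label drawn from $y(x)$. It outputs a predictor $s$, which need not belong to $\mathcal H$.

The *minimax error* with $b$ queries is

$$R(\eta,\nu;N,b,L)=\sup_{\mathcal X,\mathcal D,k,\mathcal H}\ \inf_{\text{algorithm}}\ \sup_{(t,y)\text{ satisfying (1)}}\mathbb E\operatorname{err}(s).$$

Our upper bounds use no labeled examples. Our lower bounds hold even if queries return full soft labels.

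### 2.2 Research Gap

Standard distillation returns the member of $\mathcal H$ closest to the teacher. Its error is at most $2\eta+\nu$, and the factor two is real. Take $m$ disjoint blocks of mass $\eta$, and let $h_i$ be the indicator of block $i$. Let $t$ be the indicator of one more block, of mass $\nu$, and let $y=t+h_i$ for a random $i$. The teacher reveals nothing about $i$. Without labeled examples, any model chosen from $\mathcal H$ therefore has expected error $2\eta(1-1/m)+\nu$.

Thus no query strategy alone can remove the amplification of teacher errors. The way the student is formed must change too. Nor can we hope for error $\eta+\nu$, as the next section explains.

## 3 Sharpened Committee Distillation (SCD)

### 3.1 Background

Consider binary labels on a region of mass $2\phi$, and suppose that the truth is the OR of the teacher and the best student, with the following frequencies.

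| $(t,h^*)$ | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|
| $y$ | $0$ | $1$ | $1$ | $1$ |
| mass | $\phi$ | $\eta$ | $\nu$ | $\phi-\sigma$ |

The teacher has error $\eta$, the best student has error $\nu$, and the truth is balanced. The bits $t$ and $h^*$ are independent exactly when $\phi(\phi-\sigma)=\eta\nu$, that is, when $\phi=\Phi$. The teacher then gives no information about which model is $h^*$, and a learner can only guess on this region. Section 4 turns this example into a lower bound. We now show that no choice of teacher, class or soft labels forces a larger error.

**Profiles.** We use the layer-cake representation of soft labels. A *cell* is a pair $(j,z)\in[k]\times[0,1)$, with counting measure times Lebesgue measure. The *profile* of a soft label $f$ is $F(j,z)=\mathbb 1\{z<f_j\}$. We write $T,Y,H,C$ for the profiles of $t,y,h,c$. Profiles satisfy

$$\int F=1,\qquad \mathrm{TV}(f,f')=\int F(1-F')=\int(1-F)F'. \tag{3}$$

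For predictors, a cell is a triple $(x,j,z)$ and we also integrate over $x\sim\mathcal D$. Then (3) holds with $\operatorname{dist}$ in place of $\mathrm{TV}$.

### 3.2 Our Approach

Put $J=\Phi-\sigma$ and define

$$A=\frac{\nu-J}{\sigma+2J},\qquad B=\frac{\eta-J}{\sigma+2J},\qquad q=1-A-B,\qquad \alpha=1+A,\qquad\beta=1+B.$$

If $\sigma=0$, take $A=0$ and $B=1$. These choices give $\alpha\eta+\beta\nu=\Phi$ (Claim 6).

**The sharpened vote.** Fix an input, and let $u$ be a weighted average of the profiles of a finite committee. For a level $\lambda\in(0,1)$, write $\bar\lambda=1-\lambda$ and set

$$\rho_1=\lambda\Big(1-q+q\sqrt{2\bar\lambda}\Big),\qquad \rho_0=\bar\lambda\Big(1-q+q\sqrt{2\lambda}\Big),\qquad A_i=\rho_iA,\qquad B_i=\rho_iB.$$

Define a lowered and a raised version of $u$ by

$$\theta^-=\max\{0,\ u-(1-u)B_1/\bar\lambda\},\qquad \theta^+=\min\{1,\ u+uB_0/\lambda\}.$$

Let $\theta=\theta^-$ where $u<\lambda$, and $\theta=\theta^+$ where $u>\lambda$. Where $u=\lambda$, let $\theta$ be a constant between the two. We choose $\lambda$ and this constant, by any fixed rule, so that $\int\theta=1$ (Claim 7). The *sharpened vote* is the soft label

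$$s_j=\int_0^1\theta(j,z)\,dz.$$

**Theorem 1.** *Let $u$ be a convex combination of finitely many profiles, and let $s$ be its sharpened vote. There are explicit functions $g$ and $a$ on the cells, determined by $u,\eta,\nu$, with $0\le g\le2$, $0\le a\le1$ and $\int a\le1$, such that for all soft labels $y,t,h$,*

$$\mathrm{TV}(s,y)\le\alpha\,\mathrm{TV}(t,y)+\beta\,\mathrm{TV}(h,y)+\int(H-u)(gT-a). \tag{4}$$

*Proof sketch.* By (3), each distance can be charged to missing cells or to surplus cells, in any proportion. With suitable proportions, (4) reduces to an inequality about the three bits $Y,T,H$ at one cell. That inequality follows from AM–GM and the identity $q^2=8AB$, which is a consequence of (2). The full proof is in Appendix A.1. ∎

Applying (4) at every input gives

$$\operatorname{err}(s)\le\Phi+Z(h^*),\qquad\text{where}\quad Z(h)=\int(H-u)(gT-a). \tag{5}$$

The score $Z$ does not involve the ground truth, and its average over the committee is zero. So whenever the vote has error above $\Phi$, the best student scores above the committee average, and we can increase its weight using only the teacher.

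**Sampling.** A scoring query evaluates $T$ at any chosen cell. A generation query draws a cell with density $T$: draw $x\sim\mathcal D$, obtain $j$ and $t_j(x)$, and draw $z$ uniformly from $[0,t_j(x))$. Algorithm 1 first fits a rough student $c$. It then estimates only the part of the score that depends on $T-C$, and concentrates queries on cells where the committee disagrees.

> **Algorithm 1** SCD
>
> **Input:** $\eta,\nu$, an integer $b\ge1$, and $\delta\in(0,1)$.
>
> Set $\Lambda=\ln(4N/\delta)$, $r=5(\sigma+\Lambda/b)$, and $\kappa=\frac1{20}\min\{1,\sqrt{\Lambda/b}\,/r\}$.
>
> 1. Draw $b$ independent cells with density $T$. Let $c\in\mathcal H$ be a model whose profile equals 1 on the largest number of them.
> 2. Let $\mathcal H'=\{h\in\mathcal H:\operatorname{dist}(h,c)\le r\}$, and set $w_1(h)=1$ on $\mathcal H'$.
> 3. For $\tau=1,\dots,b$:
>    - Let $\mu$ be the distribution proportional to $w_\tau$. Set $u=\sum_h\mu(h)H$ and $v=\int u(1-u)$.
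>    - Obtain $s_\tau,g,a$ by applying Theorem 1 at every input.
>    - Draw a cell $\omega$ with density $p=\frac13\big(T+C+u(1-u)/v\big)$ and learn $T(\omega)$. If $v=0$, use $C$ as the third term.
>    - For $h\in\mathcal H'$, set
> $$\hat Z_\tau(h)=\int(H-u)(gC-a)+\frac{(H-u)\,g\,(T-C)}{p}(\omega),\qquad w_{\tau+1}(h)=\frac{w_\tau(h)}{1-\kappa\hat Z_\tau(h)}.$$
> 4. Return $s=\frac1b\sum_\tau s_\tau$.

Each round costs one query. The first component of $p$ uses a generation query, and the other two use a scoring query. In either case $p(\omega)$ is known afterwards.

**Theorem 2.** *Under (1), SCD makes $2b$ queries, and with probability at least $1-\delta$,*

$$\operatorname{err}(s)\le\frac1b\sum_{\tau=1}^b\operatorname{err}(s_\tau)\le\Phi(\eta,\nu)+400\left((\eta+\nu)\sqrt{\frac\Lambda b}+\frac\Lambda b\right). \tag{6}$$

*Proof sketch.* After Step 1, both $t$ and $h^*$ lie within distance $r$ of $c$. Averaged over the committee, the sampled term has second moment $O(v\cdot\operatorname{dist}(t,c))=O(r^2)$. The update $1/(1-\kappa\hat Z)$ is chosen so that only this averaged moment matters, and not the possibly larger variance for $h^*$. Two applications of Markov's inequality bound the average score of $h^*$, and (5) gives the result. The full proof is in Appendix A.2. ∎

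Responding to a distribution over concepts with a vote is the approach of Blanc (2026). Klivans et al. (2026) combined it with online learning and averaging over rounds. We also draw on query by committee (Seung et al., 1992) and importance weighting (Beygelzimer et al., 2009). The update is a relative of Prod (Cesa-Bianchi et al., 2007), with an optimistic bias like that of Exp3.P (Auer et al., 2002). The main new ingredient is inequality (4) and the vote that satisfies it.

### 3.3 Implementation Details

The committee in Algorithm 1 may contain most of $\mathcal H$. It can be replaced by a small one, whose size does not depend on $n$, $k$, $N$ or the teacher.

**Corollary 3.** *Under (1), for every integer $K\ge1$, a variant of SCD with $2b$ queries returns the sharpened vote of $K$ equally weighted models from $\mathcal H$. Its expected error is at most the right side of (6) plus $\delta+3/\sqrt K$.*

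Such a vote can be evaluated on new inputs, and for fixed $\eta,\nu$ there are at most $N^K$ votes. Suppose $\mathcal D$ is the empirical distribution of $n$ independent draws from a population. By Hoeffding's inequality, with probability $1-\delta$ every vote has test error within $\sqrt{(K\ln N+\ln(2/\delta))/(2n)}$ of its error on the pool.

An infinite class can be replaced by an $\varepsilon$-cover. This raises $\Phi$ by at most $2\varepsilon$, since $\partial\Phi/\partial\nu=\beta\le2$. For binary classes of VC dimension $d$, there are covers with $\ln N=O(d\log(2/\varepsilon))$ (Haussler, 1995).

Access to teacher probabilities cannot be dropped. With one input, $\eta=0$ and sampled labels only, the problem is agnostic density estimation. There, no factor below 2 in front of $\nu$ is achievable with a sample size independent of $k$ (Chan et al., 2014; see Bousquet et al., 2019). In contrast, $\Phi(0,\nu)=\nu$.

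## 4 Results

We now compare SCD with all possible algorithms. Call an algorithm *passive* if its queried inputs are independent draws from $\mathcal D$.

**Theorem 4.** *Let $\sigma>0$, and let $\gamma$ be the smallest positive number among $\eta,\nu$. If $\varepsilon\ge0$ and $\Phi+\varepsilon\le1/2$, then*

$$R(\eta,\nu;N,b,L)\ \ge\ (\Phi+\varepsilon)\left(1-\sqrt{\frac{2^L\exp(3b\varepsilon^2/\gamma^2)}{N}}\right). \tag{7}$$

*The hard instances have two labels and one-hot predictors. Moreover:*

1. *For passive algorithms, $b$ in the exponent can be replaced by $2(\Phi+\varepsilon)b$.*
2. *The bound with $\varepsilon=0$ also holds for algorithms that read the entire teacher, provided that their output lies in a family of $\exp(o(n))$ predictors fixed independently of $t$ and $y$.*

At $\varepsilon=0$, the right side of (7) does not depend on $b$. So if either the number of queries or the size of the student is small relative to the pool, error close to $\Phi$ is unavoidable in the worst case.

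**Corollary 5.** *Suppose $L\le\frac14\log_2N$.*

1. *If $\Phi\le1/2$, then $R(\eta,\nu;N,b,L)\to\Phi(\eta,\nu)$ whenever $N\to\infty$ and $b/\ln N\to\infty$.*
2. *Suppose that $\eta$ and $\nu$ are within a constant factor of each other or that one is zero. If $\sigma\le1/4$ and $N^{-1/4}\le\varepsilon\le\sigma^2$, then the least budget for which $R\le\Phi+\varepsilon$ is $\Theta(\sigma^2\varepsilon^{-2}\log N)$. Passive algorithms need $\Omega(\sigma\varepsilon^{-2}\log N)$ queries.*

The table compares these guarantees with those implied by earlier work on binary labels.

| Regime | Earlier guarantee | This paper, for any number of labels |
|---|---|---|
| $\eta,\nu>0$ | $\min\{2\eta+\nu,\ \eta+2\nu\}+\varepsilon$ | $\Phi+\varepsilon$, and $\Phi$ is optimal when at most $1/2$ |
| $\eta=\nu$ | $3\eta+\varepsilon$ | $(1+\sqrt2)\eta+\varepsilon$ |
| $\nu=0$ | $\eta+\varepsilon$ from $\tilde O(d/\varepsilon^4)$ passive samples | $\eta+\varepsilon$ from $O((\eta^2/\varepsilon^2+1/\varepsilon)\log N)$ queries |
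| $\eta=0$ | $\nu+\varepsilon$, leading cost $d\nu^2/\varepsilon^2$ | $\nu+\varepsilon$, leading cost $(\nu^2/\varepsilon^2)\log N$ |

The earlier results keep some advantages in their own regimes. For infinite VC classes, our leading term has an extra factor $\log(1/\varepsilon)$ compared with Hanneke's. Blanc's learner is efficient given a risk minimization oracle, and it tolerates label corruptions chosen after the sample is drawn.

## 5 Conclusion

We determined the worst-case error of distillation from an imperfect teacher into an imperfect student class. For large classes and pools it is the root $\Phi$ of (2), whenever that root is at most $1/2$. The hardest case is a teacher whose predictions are independent of those of the best student. The result also identifies a sampling criterion that provably serves the student's accuracy: committee disagreement $u(1-u)$, mixed with ordinary sampling and combined with a sharpened vote.

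**Limitations and future work.** SCD needs the bounds $\eta$ and $\nu$, outputs an ensemble, and enumerates the class, the pool and the labels. We count queries and treat arithmetic as exact. Our optimality statements are worst-case, and particular classes can be much easier. We have not determined the optimal query complexity outside the range of Corollary 5, and we do not analyze the original algorithm of Baykal et al. Reaching the same error and query bounds with ordinary training routines remains open.

## Reproducibility Statement

The results are theoretical. Section 2 states all assumptions. Algorithm 1 and equation (9) specify the method, and the Appendix contains complete proofs.

## A Proofs & Additional Analysis

### A.1 Proof of Theorem 1

We state three claims, derive the theorem from them, and then prove the claims.

**Claim 6.** *We have $A,B,q\in[0,1]$, $q^2=8AB$ and $\alpha\eta+\beta\nu=\Phi$. For every level $\lambda$, we have $\rho_0+\rho_1\le1$ and*

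$$A_1+B_1+2\sqrt{A_1B_1/\bar\lambda}\ge\lambda,\qquad A_0+B_0+2\sqrt{A_0B_0/\lambda}\ge\bar\lambda. \tag{8}$$

**Claim 7.** *The level $\lambda$ and the value of $\theta$ on $\{u=\lambda\}$ can be chosen so that $\int\theta=1$.*

Write $\alpha_1=\bar\lambda+A_1$, $\beta_1=\bar\lambda+B_1$, $\alpha_0=\lambda+A_0$ and $\beta_0=\lambda+B_0$. Define

$$\begin{aligned}
g_0&=\min\{\beta_0,\ A_1+\theta\},&\qquad g_1&=\min\{\beta_1,\ A_0+1-\theta\},\\
g&=g_0+g_1,&\qquad a&=g_0-\min\{\beta_0,A_1\}.
\end{aligned} \tag{9}$$

**Claim 8.** *At every cell, $\lambda\theta\le ug_0$ and $\bar\lambda(1-\theta)\le(1-u)g_1$.*

*Proof of Theorem 1.* By Claim 6, $\alpha_0+\alpha_1\le\alpha$ and $\beta_0+\beta_1\le\beta\le2$. Hence $0\le g\le2$. Also $0\le a\le\theta$, which gives the bounds on $a$.

By Claim 7, $s$ is a probability vector. For each label $j$,

$$y_j-s_j=\int_0^1(Y-\theta)\,dz\le\int_0^1Y(1-\theta)\,dz.$$

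Summing positive parts gives $\mathrm{TV}(s,y)\le\int Y(1-\theta)$. Since $\int Y=\int\theta$, this integral also equals $\int(1-Y)\theta$. Combine these two expressions with weights $\bar\lambda$ and $\lambda$, and expand the other two distances using (3). We obtain

$$\mathrm{TV}(s,y)-\alpha\,\mathrm{TV}(t,y)-\beta\,\mathrm{TV}(h,y)\le\int\psi,$$

where

$$\psi=Y\big[\bar\lambda(1-\theta)-\alpha_1(1-T)-\beta_1(1-H)\big]+(1-Y)\big[\lambda\theta-\alpha_0T-\beta_0H\big].$$

Fix a cell and maximize $\psi$ over $Y\in\{0,1\}$. Using $\alpha_1\ge\bar\lambda$, $\alpha_0\ge\lambda$ and $\lambda\theta-\bar\lambda(1-\theta)=\theta-\bar\lambda$, the maxima are as follows.

| | $H=0$ | $H=1$ |
|---|---|---|
| $T=0$ | $\lambda\theta$ | $\lambda\theta-g_0$ |
| $T=1$ | $\bar\lambda(1-\theta)-g_1$ | $\bar\lambda(1-\theta)$ |

By Claim 8, the first row is at most $-g_0(H-u)$ and the second is at most $g_1(H-u)$. Thus $\psi\le(H-u)(gT-g_0)$ at every cell. Finally, $g_0-a$ is constant and $\int(H-u)=0$, so integrating gives (4). ∎

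*Proof of Claim 6.* The assertions about $A,B,q,\alpha,\beta$ are immediate if $\sigma=0$. Otherwise, (2) gives $\eta\nu=J\Phi=J(\sigma+J)$. Since $\Phi\ge\max\{\eta,\nu\}$, we have $0\le J\le\min\{\eta,\nu\}$. Hence $A,B\ge0$ and $q=4J/(\sigma+2J)\ge0$, and the three numbers sum to 1. Next,

$$(\nu-J)(\eta-J)=\eta\nu-\sigma J+J^2=2J^2,$$

so $8AB=q^2$. Also

$$\alpha\eta+\beta\nu=\sigma+\frac{2\eta\nu-\sigma J}{\sigma+2J}=\sigma+J=\Phi.$$

For every $\lambda$,

$$\rho_0+\rho_1=1-q+q\sqrt{2\lambda\bar\lambda}\,\Big(\sqrt\lambda+\sqrt{\bar\lambda}\Big)\le1-q+q\cdot\frac1{\sqrt2}\cdot\sqrt2=1.$$

Using $A+B=1-q$ and $8AB=q^2$, the left side of the first inequality in (8) equals

$$\lambda\Big(1-q+q\sqrt{2\bar\lambda}\Big)\Big(1-q+q\big/\sqrt{2\bar\lambda}\Big).$$

This is at least $\lambda$ by Cauchy–Schwarz. The second inequality is symmetric. ∎

*Proof of Claim 7.* The function $u$ takes finitely many values, $\int u=1$, and $\theta^-\le u\le\theta^+$. If $\lambda$ is below every positive value of $u$, then $\theta\ge u$ everywhere, so $\int\theta\ge1$. If $\lambda$ is above every value of $u$ that is less than 1, then $\theta\le u$ everywhere, so $\int\theta\le1$.

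Between consecutive values of $u$, the integral is continuous in $\lambda$. When $\lambda$ equals a value of $u$, moving the constant on $\{u=\lambda\}$ from $\theta^+$ to $\theta^-$ moves the integral continuously from its left limit to its right limit. The intermediate value theorem gives the claim. ∎

*Proof of Claim 8.* The definitions and (8) are invariant under replacing $(u,\theta,\lambda)$ by $(1-u,1-\theta,\bar\lambda)$ and exchanging the indices 0 and 1. It therefore suffices to prove $\lambda\theta\le ug_0$.

Since $\theta\le\theta^+$, we have $\lambda\theta\le u\beta_0$. It remains to show $\lambda\theta\le u(A_1+\theta)$, that is,

$$\theta(\lambda-u)\le uA_1.$$

This is clear if $u\ge\lambda$ or $\theta=0$. Otherwise $0<u<\lambda$ and $\theta=u-(1-u)B_1/\bar\lambda$. After dividing by $u(\lambda-u)$, the inequality reads

$$1\le\frac{A_1}{\lambda-u}+\frac{B_1(1-u)}{\bar\lambda u}.$$

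Multiplied by $\lambda$, the right side equals

$$A_1+B_1+A_1\frac{u}{\lambda-u}+\frac{B_1}{\bar\lambda}\cdot\frac{\lambda-u}{u}\ \ge\ A_1+B_1+2\sqrt{A_1B_1/\bar\lambda}\ \ge\ \lambda,$$

by AM–GM and (8). ∎

### A.2 Proof of Theorem 2

Let $Z_\tau$ be the score (5) in round $\tau$. Let $\mathbb E_\tau$ denote expectation over the cell drawn in that round, given the past.

**Claim 9.** *With probability at least $1-\delta/2$, we have $\operatorname{dist}(c,t)\le r$ and $h^*\in\mathcal H'$.*

**Claim 10.** *Suppose $\operatorname{dist}(c,t)\le r$. In every round, every $h\in\mathcal H'$ satisfies $|\hat Z_\tau(h)|\le10$ and $\mathbb E_\tau\hat Z_\tau(h)=Z_\tau(h)$. Furthermore,*

$$\sum_h\mu(h)\hat Z_\tau(h)=0,\qquad \mathbb E_\tau\sum_h\mu(h)\hat Z_\tau(h)^2\le224r^2.$$

*Proof of Theorem 2.* The first inequality in (6) is convexity of total variation. The second is trivial if $\Lambda>b$, so assume $\Lambda\le b$. Condition on an outcome of Step 1 for which the conclusion of Claim 9 holds.

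Let $W_\tau=\sum_hw_\tau(h)$. We have $|\kappa\hat Z_\tau|\le1/2$, and $1/(1-z)\le1+z+2z^2$ for $|z|\le1/2$. By Claim 10,

$$\mathbb E_\tau W_{\tau+1}\le W_\tau(1+448\kappa^2r^2).$$

Since $W_1\le N$, Markov's inequality shows that with probability at least $1-\delta/4$,

$$\ln W_{b+1}\le\Lambda+448\kappa^2r^2b. \tag{10}$$

Next consider the positive process

$$V_\tau=\frac{\exp\big(\kappa\sum_{i\le\tau}Z_i(h^*)\big)}{w_{\tau+1}(h^*)},\qquad V_0=1.$$

It is a supermartingale, because

$$\mathbb E_\tau[V_\tau/V_{\tau-1}]=e^{\kappa Z_\tau(h^*)}\big(1-\kappa Z_\tau(h^*)\big)\le1.$$

So with probability at least $1-\delta/4$,

$$\kappa\sum_{\tau=1}^bZ_\tau(h^*)\le\ln w_{b+1}(h^*)+\ln(4/\delta)\le\ln W_{b+1}+\Lambda. \tag{11}$$

Combining (10), (11) and the choice of $\kappa$ gives

$$\frac1b\sum_\tau Z_\tau(h^*)\le\frac{2\Lambda}{\kappa b}+448\kappa r^2\le40\frac\Lambda b+63r\sqrt{\frac\Lambda b}\le315\,\sigma\sqrt{\frac\Lambda b}+355\frac\Lambda b.$$

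Averaging (5) over the rounds proves (6). The total failure probability is at most $\delta$. ∎

*Proof of Claim 9.* Let $X_h$ count the cells in Step 1 at which $H=0$. By (3), $X_h$ is binomial with mean $m_h=b\operatorname{dist}(t,h)$. Hence $\mathbb Ee^{-X_h}\le e^{-m_h/2}$ and $\mathbb Ee^{X_h}\le e^{2m_h}$.

By Markov's inequality, except with probability $(N+1)e^{-\Lambda}\le\delta/2$, we have $X_h\ge m_h/2-\Lambda$ for all $h$, and $X_{h^*}\le2m_{h^*}+\Lambda$. Since $X_c\le X_{h^*}$ and $\operatorname{dist}(t,h^*)\le\sigma$, it follows that $\operatorname{dist}(c,t)\le4\sigma+4\Lambda/b\le r$. Then $\operatorname{dist}(c,h^*)\le5\sigma+4\Lambda/b\le r$. ∎

*Proof of Claim 10.* Any two members of $\mathcal H'$ are within distance $2r$. Therefore

$$\int|H-u|\le\min\{2,4r\},\qquad v=\sum_{h,h'}\mu(h)\mu(h')\operatorname{dist}(h,h')\le2r.$$

Since $|gC-a|\le2$, the first term of $\hat Z_\tau(h)$ has absolute value at most $\min\{4,8r\}$.

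Wherever $T\ne C$, we have $p\ge1/3$. So the second term has absolute value at most 6, and its expectation is $\int(H-u)g(T-C)$. This proves boundedness and unbiasedness. The $\mu$-average of $\hat Z_\tau$ vanishes because $\sum_h\mu(h)(H-u)=0$ at every cell.

Finally, $\sum_h\mu(h)(H-u)^2=u(1-u)\le3vp$. The averaged second moment of the second term is thus

$$\int_{T\ne C}\frac{u(1-u)g^2}{p}\le12v\int|T-C|\le48r^2.$$

The averaged second moment of $\hat Z_\tau$ is therefore at most $2\cdot64r^2+2\cdot48r^2=224r^2$. ∎

### A.3 Proof of Corollary 3

We use Maurey's sampling argument. The average profile $\hat u$ of $K$ independent draws from $\mu$ satisfies $\mathbb E\|\hat u-u\|_2^2=v/K\le1/K$. In each round we can therefore choose, without queries, $K$ models (repetitions allowed) with $\|\hat u-u\|_2\le1/\sqrt K$.

Obtain $s_\tau,g,a$ by applying Theorem 1 to $\hat u$, and keep $u$ everywhere else in Algorithm 1. Since $\|gT\|_2\le2$ and $\|a\|_2\le1$, Cauchy–Schwarz gives

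$$\operatorname{err}(s_\tau)\le\Phi+Z_\tau(h^*)+\int(u-\hat u)(gT-a)\le\Phi+Z_\tau(h^*)+3/\sqrt K.$$

The bound on the average score in Appendix A.2 used only the ranges of $g$ and $a$, and the fact that they are fixed before the round's query. It therefore still holds. Return $s_\tau$ for a uniformly random $\tau$. The failure event adds at most $\delta$ to the expected error. ∎

### A.4 Proof of Theorem 4

Put $\phi=\Phi+\varepsilon$. For a law $Q$ on three bits $(t,h,y)$ in which $t$ and $h$ are nonconstant, define

$$\chi=\max_{z\in\{0,1\}}\frac{\big(Q(t=1\mid h=z)-Q(t=1)\big)^2}{\operatorname{Var}_Q(t)}.$$

This is the larger of the two $\chi^2$-divergences of the conditional laws of $t$ from its marginal.

**Claim 11.** *There is such a law with $Q(y=1)=1/2$, $Q(t\ne y)=\eta/(2\phi)$, $Q(h\ne y)=\nu/(2\phi)$ and $\chi\le3\varepsilon^2/\gamma^2$.*

*Proof of Theorem 4.* We hide $Q$ in one of $N$ coordinates and use a second-moment change of measure.

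**The instance.** Fix $\zeta\in(0,1)$ and a large integer $M$. Let

$$\mathcal X=\{\bot\}\cup\big(\{0,1\}^N\times[M]\big).$$

The second part, which we call the active region, has mass $m=2\phi(1-\zeta)$. Within it, a point $(z,\ell)$ has uniform $\ell$ and independent bits $z_1,\dots,z_N$, each distributed as $h$ under $Q$. The class consists of the models $h_i(z,\ell)=z_i$. The models, the teacher and the truth all give label 0 to $\bot$.

Under the law $P_i$, the pair $(t(x),y(x))$ is drawn from $Q(\cdot\mid h=z_i)$, independently at each active point $x=(z,\ell)$. Under the reference law $P_0$, the pairs are drawn independently from the marginal law of $(t,y)$. We choose $i\in[N]$ uniformly and use $P_i$.

The errors of $t$ and $h_i$ have means $(1-\zeta)\eta$ and $(1-\zeta)\nu$. Their variances are at most $1/M$, since every active point has mass at most $1/M$. An error with mean zero is identically zero. Hence (1) holds with probability $1-o(1)$ as $M\to\infty$.

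**Error and correlation.** Let the transcript consist of the algorithm's random seed, the labeled examples and the query answers. We also reveal the teacher's labels on the labeled examples. Identify $s(x)$ with the probability it gives to label 1, and set

$$\xi(z_i)=Q(y=1\mid h=z_i)-\tfrac12,\qquad \Gamma_i(s)=\mathbb E\big[(2s(x)-1)\,\xi(z_i)\ \big|\ x\text{ active}\big].$$

Given the transcript, $y(x)$ retains its original law at every unseen point. The expected error at an unseen active point is therefore $\frac12-(2s(x)-1)\xi(z_i)$. The active points that were seen have total mass at most $(b+L)/M$, so

$$\mathbb E_i\operatorname{err}(s)\ge m\big(\tfrac12-\mathbb E_i\Gamma_i(s)\big)-o(1). \tag{12}$$

The functions $\xi(z_i)$ are independent, have mean zero, and are bounded by $1/2$ in absolute value. By Bessel's inequality, every $s$ satisfies

$$\sum_{i=1}^N\Gamma_i(s)^2\le\frac14. \tag{13}$$

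**Change of measure.** Let $\mathcal L_i$ be the likelihood ratio of the transcript under $P_i$ relative to $P_0$. Expose the labeled examples first and the queries afterwards. We bound the conditional second moment, under $P_0$, of each factor of $\mathcal L_i$.

- A labeled example at a new active point has second moment at most $1/Q(h=z_i)$, because $Q(t,y\mid h=z_i)\le Q(t,y)/Q(h=z_i)$. The same bound holds at a repeated point, where the factor is 1. Averaging over $z_i$ gives 2. The point $\bot$ contributes 1, so the second moment is at most 2 overall.
- A query at a new active point has second moment at most $1+\chi$. Any other query has factor 1.

Thus $\mathbb E_0\mathcal L_i^2\le U$, where $U=2^L(1+\chi)^b$. Cauchy–Schwarz and (13) give

$$\frac1N\sum_i\mathbb E_i\Gamma_i=\frac1N\sum_i\mathbb E_0[\mathcal L_i\Gamma_i]\le\sqrt U\cdot\sqrt{\frac1N\sum_i\mathbb E_0\Gamma_i^2}\le\frac12\sqrt{\frac UN}.$$

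By (12), the average error is at least $\phi(1-\zeta)(1-\sqrt{U/N})-o(1)$. Discarding the instances that violate (1) costs another $o(1)$. Letting $M\to\infty$ and then $\zeta\to0$ proves (7).

**The two extensions.** A passive query lands in the active region with probability $m\le2\phi$. Its second moment is therefore at most $1+2\phi\chi$, which proves part 1.

For part 2, $\varepsilon=0$ gives $\chi=0$, so $U=2^L$ even if the transcript contains the whole teacher. Only (12) needs a new argument. For fixed $s$ and $i$, Hoeffding's inequality shows that the error on the active region is within $\Delta$ of $m(\frac12-\Gamma_i(s))$, except with probability $2e^{-2\Delta^2M}$. Since $n=2^NM+1$, the output family has size $\exp(o(M))$. A union bound over the family, with $\Delta\to0$ slowly enough, gives (12). ∎

*Proof of Claim 11.* Suppose first that $\eta,\nu>0$. Let $Q$ be the table in Section 3.1 divided by $2\phi$. The three required probabilities can be read from the table. Moreover,

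$$Q(h=1)=\frac{\phi-\nu}{2\phi}\le\frac12,\qquad \operatorname{Var}(t)=\frac{\phi^2-\eta^2}{4\phi^2}.$$

By (2) and $J\le\eta$,

$$0\le\operatorname{Cov}(t,h)=\frac{\phi^2-\sigma\phi-\eta\nu}{4\phi^2}=\frac{\varepsilon(\phi+J)}{4\phi^2}\le\frac{\varepsilon(\phi+\eta)}{4\phi^2}.$$

Using $\phi-\nu\ge\eta$ and $\phi-\eta\ge\nu$, we obtain

$$\chi=\frac{\operatorname{Cov}(t,h)^2}{Q(h=1)^2\operatorname{Var}(t)}\le\frac{\varepsilon^2(\phi+\eta)}{(\phi-\nu)^2(\phi-\eta)}\le\frac{\varepsilon^2}{\eta^2}\Big(1+\frac{2\eta}{\nu}\Big)\le\frac{3\varepsilon^2}{\gamma^2}.$$

If one of $\eta,\nu$ is zero, then $\Phi=\gamma$. Let $h$ be a uniform bit, and obtain $t$ by flipping it with probability $\gamma/(2\phi)$. Set $y=h$ if $\nu=0$, and $y=t$ if $\eta=0$. The required probabilities hold, and $\chi=(1-\gamma/\phi)^2=\varepsilon^2/\phi^2\le\varepsilon^2/\gamma^2$. ∎

### A.5 Proof of Corollary 5

Apply Theorem 2 with $\delta=1/N$, using half of the budget in each phase. This gives

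$$R\le\Phi+O\Big(\sigma\sqrt{\tfrac{\ln N}{b}}+\tfrac{\ln N}{b}\Big)+\frac1N. \tag{14}$$

For $\sigma>0$, Theorem 4 with $\varepsilon=0$ gives $R\ge(1-N^{-3/8})\Phi$. This is trivial for $\sigma=0$. Part 1 follows.

For part 2, we have $1/N\le\varepsilon^4\le\varepsilon/2$ and $1/\varepsilon\le\sigma^2/\varepsilon^2$. By (14), a budget of $O(\sigma^2\varepsilon^{-2}\ln N)$ suffices.

Conversely, $\Phi+2\varepsilon\le1.21\sigma+2\sigma^2\le2\sigma\le1/2$, so Theorem 4 applies with $2\varepsilon$ in place of $\varepsilon$. If $b\le\gamma^2\ln N/(48\varepsilon^2)$, the square root in (7) is at most $N^{-1/4}\le\varepsilon$. Hence

$$R\ge(\Phi+2\varepsilon)(1-\varepsilon)\ge\Phi+\tfrac32\varepsilon.$$

Since $\gamma=\Theta(\sigma)$, the least sufficient budget is $\Omega(\sigma^2\varepsilon^{-2}\ln N)$. For passive algorithms, the exponent is multiplied by $2(\Phi+2\varepsilon)\le4\sigma$. The same calculation then gives $\Omega(\sigma\varepsilon^{-2}\ln N)$. ∎
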